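# Learning Halfspaces over Sparse Vectors via Spectral Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Linial and Shalev-Shwartz showed that halfspaces over 3-sparse vectors in $\{0,\pm1\}^n$ can be agnostically learned in polynomial time from about $n^2$ examples. They gave evidence that $n^{3/2}$ examples are necessary and conjectured that this smaller exponent is correct. Refutation algorithms reach it for small weights, but their cost grows with the number of scales in the weights.

We prove the conjectured exponent for halfspaces with arbitrarily many scales, provided that carries between scales are short. In particular, lexicographic halfspaces with any number of $n^{o(1)}$-bit criteria can be learned to constant accuracy from $n^{3/2+o(1)}$ examples, under every distribution. For odd sparsity $k$ the exponent is $k/2$. These upper bounds are unconditional. They follow from a decomposition of the sample into dense pieces, on each of which only a few scales act independently. The conjecture remains open for halfspaces that depend on long carries.

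## 1 Introduction

A learner restricted to polynomial time may need more data than an unrestricted one. A simple example is agnostic learning of halfspaces when each input has only three nonzero entries. This class has VC dimension $n+1$, so $O(n/\epsilon^2)$ examples suffice if computation is free.

Daniely, Linial and Shalev-Shwartz (2013) gave an efficient improper learner that uses $\tilde O(n^2/\epsilon^2)$ examples. They also showed that no exponent below $3/2$ is possible if random 3CNF formulas with fewer than $n^{3/2}$ clauses are hard to refute. They asked for the gap to be closed, and conjectured that $\tilde O(n^{3/2}/\epsilon^2)$ examples are enough.

The natural attack goes through refutation. A halfspace with small integer weights is a combination of rank-one tensors whose coefficients have small total size. Given about $n^{3/2}$ examples, algorithms for semirandom 3-XOR certify that no rank-one tensor correlates with random labels (Abascal et al., 2021; Guruswami et al., 2022; Hsieh et al., 2023).

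The difficulty is that the coefficients grow with the number of scales. Consider a *lexicographic* rule, which consults a list of linear criteria and follows the first one that does not vanish. Such a rule is a halfspace. With $q$ criteria, the argument above needs about $q^2n^{3/2}$ examples. This is no better than $n^2$ once $q\ge n^{1/4}$, and $q$ can be as large as $n$.

We remove the dependence on $q$ using two observations. First, a criterion that vanishes on a collection of triples is an eigenvector, with eigenvalue $-1/2$, of the random walk on those triples. If the walk has few large eigenvalues, there are few independent criteria.

Second, if the walk has many large eigenvalues, it tends to stay inside some set of small measure $\alpha$. Restricting two of the three positions to that set keeps roughly an $\alpha$ fraction of the examples. Refutation with $n_s$ variables in position $s$ needs about $\sqrt{n_1n_2n_3}$ examples, and this number also falls by a factor $\alpha$. We can therefore localize at almost no cost until the first observation applies.

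Our main result, Theorem 3, is an oracle inequality over all halfspaces. Its penalty is zero for lexicographic rules, and for this class it closes the gap in the exponent. It falls short of the full conjecture in three respects: long carries are penalized, the overhead is $n^{o(1)}$ rather than polylogarithmic, and the dependence on $\epsilon$ is worse than $\epsilon^{-2}$.

### 1.1 Preliminaries

**Notation.** We take $\operatorname{sign}(0)=1$. The letter $C$ denotes absolute constants, and $c_k$ denotes constants depending only on $k$. For $\mathcal K\subseteq\mathbb R^m$, let $\operatorname{Rad}(\mathcal K)=\mathbb E\sup_{f\in\mathcal K}\langle\sigma,f\rangle$, where $\sigma$ is uniform on $\{\pm1\}^m$. A *$b$-bit form* is an affine function whose coefficients, including the constant term, are integers of absolute value at most $B=2^b$.

**Setup and goals.** Fix an odd $k\ge3$. Let $\mathcal X_{n,k}$ be the set of vectors in $\{0,\pm1\}^n$ with at most $k$ nonzero entries, and let $\mathcal H_{n,k}$ be the class of affine halfspaces on it. The learner receives independent examples from an arbitrary distribution on $\mathcal X_{n,k}\times\{\pm1\}$. It may return any efficiently evaluable classifier. We write $\operatorname{err}(h)=\Pr[h(x)\ne y]$.

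A *$b$-bit digit rule* is given by a list $\phi_1,\dots,\phi_L$ of $b$-bit forms with no common zero in $\mathcal X_{n,k}$. There is no bound on $L$, and we put $\phi_\ell=0$ for $\ell>L$. The *level* $\ell(x)$ is the first index $\ell$ with $\phi_\ell(x)\neq0$. The rule predicts

$$
g(x)=\operatorname{sign}\big(B^2\phi_{\ell}(x)+B\phi_{\ell+1}(x)+\phi_{\ell+2}(x)\big),\qquad \ell=\ell(x).
$$

If the $\phi_\ell$ are the base-$B$ digits of a weight vector, the rule skips the leading digit sums that vanish and reads the sign from the next three. Define

$$
\operatorname{Pen}_b(h)=\min_g\Pr[h(x)\ne g(x)],
$$

where $g$ ranges over $b$-bit digit rules. We seek a classifier $\hat h$ with

$$
\operatorname{err}(\hat h)\le\min_{h\in\mathcal H_{n,k}}\big\{\operatorname{err}(h)+\operatorname{Pen}_b(h)\big\}+\epsilon. \tag{1}
$$

## 2 Learning at the Refutation Threshold

### 2.1 The need for localization

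Write $k=2k'+1$. Split each input into three vectors, holding its first $k'$ nonzero entries, its next $k'$, and its last one. Let $V_1,V_2,V_3$ be disjoint copies of $\mathcal X_{n,k'},\mathcal X_{n,k'},\mathcal X_{n,1}$, and let $V$ be their union. An input becomes an *edge* $e\in V_1\times V_2\times V_3$. With $M=(2n+1)^{k/2}$,

$$
|V_1||V_2||V_3|\le M^2,\qquad |V|\le3M.
$$

An affine form $\phi$ becomes a function on $V$ satisfying $\phi(e)=\sum_{v\in e}\phi(v)$, with the constant term assigned to $V_1$.

A *hypergraph* $H$ is a nonempty list of edges, and its vertices are those that the edges touch. Let $\Pi(H)$ be the product of the sizes of its three parts. We call $H$ *linear* if any two entries of the list share at most one vertex.

Let $d_v$ be the degree of $v$, and let $\mu(v)=d_v/(3|H|)$. The walk $P=P_H$ moves from $v$ by choosing a uniform edge containing $v$ and then one of that edge's other two vertices uniformly. It is a self-adjoint contraction on $L_2(\mu)$.

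For $f:H\to\mathbb R$, let $\|f\|_\otimes$ be the least $\lambda\ge0$ such that $f$ lies in $\lambda$ times the convex hull of the functions

$$
e\mapsto\operatorname{Re}\prod_{v\in e}\chi(v),\qquad \chi:V\to\mathbb C,\quad|\chi|\le1.
$$

Refutation algorithms handle functions for which this norm is small. Summing over the levels of a digit rule bounds its norm only by $c_kbL$. Our first theorem replaces $L$ by a spectral quantity of $H$.

**Theorem 1.** *Let $r\ge1$ be an integer, let $\eta\in(0,1)$, and suppose that $\operatorname{tr}P_H^{2r}\le R$. Put*

$$
D=(2/\eta)^{2r}R,\qquad \beta=3+2\ln\big(3(k+1)B^3+1\big),\qquad\gamma=135\,\beta D^2/\eta.
$$

*For every $b$-bit digit rule $g$ there is an $f:H\to\{0,\pm1\}$ that vanishes on at most $9\eta|H|$ edges, equals $g$ on the others, and satisfies $\|f\|_\otimes\le\gamma$.*

The trace can be large even when there are many edges. For example, take a complete tripartite graph with $\sqrt n$ nodes per side. Let the variables be its edges and the triples be its triangles. There are $n^{3/2}$ triples, yet the functions summing to zero on all of them form a space of dimension of order $\sqrt n$.

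We therefore pass to sub-hypergraphs. Fix a sample size $m$ and a number $\delta$ such that $1/\delta\ge12$ is an integer. Set

$$
r=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad R=\max\{(3m)^\delta,2^{9/\delta}\},\qquad\Phi(H)=\frac{|H|}{\Pi(H)^{1/2+3\delta}}. \tag{2}
$$

> **Algorithm 1: Localize$(H)$**
>
> While $\operatorname{tr}P_H^{2r}>R$, form the following candidates.
>
> 1. For each vertex, take the edges that avoid it.
> 2. For each vertex $v$, each $0\le s<r$, each superlevel set $S$ of $(P_H^s+P_H^{s+1})\mathbf 1_v$, and each pair of parts, take the edges whose vertices in both those parts lie in $S$.
>
> Replace $H$ by a nonempty candidate $H'\subsetneq H$ with $\Phi(H')\ge\Phi(H)$.

**Theorem 2.** *If $|H|\le m$, a suitable candidate exists at every step. Hence Localize$(H)$ returns, in polynomial time, a nonempty $H'\subseteq H$ with*

$$
\operatorname{tr}P_{H'}^{2r}\le R\qquad\text{and}\qquad |H'|/\sqrt{\Pi(H')}\ge\Phi(H).
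$$

Both theorems are proved in Appendix A.1. The output of Algorithm 1 may be much smaller than its input. What it preserves is the ratio of the number of edges to the number needed for refutation.

### 2.2 Agnostic learning

Repeated localization partitions most of a sample into pieces to which Theorem 1 applies. A semidefinite relaxation on each piece then gives the following.

**Proposition 1.** *Let $\eta\in(0,1/2)$ and*

$$
m\ge(c_kb^2n^{k/2})^{1+19\delta}(2/\eta)^{Cr}. \tag{3}
$$

*From any inputs $x_1,\dots,x_m$ one can compute, in time polynomial in $m$, a semidefinite description of a convex set $\mathcal F\subseteq[-1,1]^m$ with two properties.*

1. *$\operatorname{Rad}(\mathcal F)\le6\eta m$.*
2. *For every halfspace $h$ and every $b$-bit digit rule $g$, some $f\in\mathcal F$ has at most $10\eta m$ zero coordinates and satisfies $f_t\in\{h(x_t),g(x_t)\}$ at all the others.*

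The set $\mathcal F$ depends on the unlabeled inputs. To predict at a new point, we insert that point into the sample and use random playout.

> **Algorithm 2: Predict$((x_t,y_t)_{t\le m})$**
>
> Draw independent uniform $t\in[m]$, $\sigma\in\{\pm1\}^m$ and $\xi\in[-1,1]$. Return the classifier that does the following on input $x$.
>
> 1. Replace $x_t$ by $x$ and construct $\mathcal F$. Let $F(z)=\max_{f\in\mathcal F}\langle z,f\rangle$.
> 2. Compute $p=\frac12\big[F(y_{1:t-1},1,\sigma_{t+1:m})-F(y_{1:t-1},-1,\sigma_{t+1:m})\big]$.
> 3. Output $\operatorname{sign}(p-\xi)$.

**Theorem 3.** *Let $b\ge1$ and $1/\delta\ge12$ be integers, and let $\epsilon\in(0,1)$. There is a learner that uses*

$$
(c_kb^2n^{k/2})^{1+19\delta}\,(2/\epsilon)^{C\delta^{-1}\ln(1/\delta)}
$$

*examples and, under every distribution, satisfies (1) with probability at least $9/10$. Training and prediction take time polynomial in the number of examples.*

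The proofs are in Appendix A.2.

**Application 1: Lexicographic halfspaces.** Given $b$-bit forms $\psi_1,\dots,\psi_q$, let $h(x)$ be the sign of the first nonzero $\psi_j(x)$, or $1$ if there is none. This is the halfspace $\operatorname{sign}(\sum_j\theta^j\psi_j)$ for small $\theta>0$. It can require exponentially large integer weights even when $b=1$. For instance, the rule that returns the first nonzero coordinate forces $w_i>w_{i+1}+w_{i+2}$.

The same $h$ is the digit rule of the list $\psi_1,0,0,\dots,\psi_q,0,0,1$, so $\operatorname{Pen}_b(h)=0$. Choosing $1/\delta$ of order $\sqrt{\ln n/\ln\ln n}$ gives the following.

**Corollary 1.** *Fix $k$ and $\epsilon$, and let $b\le n$. Lexicographic halfspaces with any number of $b$-bit criteria are efficiently agnostically learnable from*

$$
b^2n^{k/2}\exp\big(O(\sqrt{\ln n\ln\ln n})\big)
$$

*examples.*

More generally, letting $\delta$ tend to zero slowly gives $n^{k/2+o(1)}$ examples whenever $b$ and $1/\epsilon$ are $n^{o(1)}$.

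For $k=3$, the exponent is optimal under the refutation assumption of Daniely et al. (2013). For each $a<1/2$, they show that their $a$-R3SAT assumption rules out efficient learning with excess error $1/100$ from $O(n^{1+a})$ examples. Their proof applies even to weights in $\{\pm1\}$.

**Application 2: Real weights with short carries.** After rescaling and a small perturbation, any halfspace can be written as $h=\operatorname{sign}(w)$ with

$$
w=\sum_{\ell=1}^LB^{-\ell}\phi_\ell .
$$

Here $w$ has no zero in $\mathcal X_{n,k}$, and the coefficients of each $\phi_\ell$ are integers in $(-B,B)$. The digits after position $\ell+2$ contribute at most $(k+1)B^{-\ell-2}$ to $w(x)$. Every such expansion therefore gives

$$
\operatorname{Pen}_b(h)\le\Pr\big[\,|w(x)|\le(k+1)B^{-\ell(x)-2}\,\big].
$$

A margin bound would charge for every input on which $w(x)$ is tiny. This bound charges only when the first nonzero digit sum is cancelled by a carry running through about $2b$ bits.

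**A remark on efficiency.** The degree of the polynomial in Theorem 3 does not depend on $\delta$. Each prediction requires one decomposition and two semidefinite programs. The learner never searches for the criteria and need not know how many there are.

## 3 Discussion and Further Directions

**Related work.** The upper bound of Daniely et al. (2013) rests on the matrix prediction algorithm of Hazan et al. (2012). Splitting an input into two halves turns a halfspace into a triangular matrix, which gives exponent $\lceil k/2\rceil$. This is why we consider only odd $k$. Christiano (2014) obtains the same rounded exponent for online local learning.

Our certificate on each piece is standard. It uses the Cauchy–Schwarz step for odd arity (Coja-Oghlan et al., 2007; Allen et al., 2015) and the degree reweighting of Hsieh et al. (2023). Treating frequent pairs separately follows Abascal et al. (2021). Barak and Moitra (2016) turn such certificates into Rademacher bounds. Recent refinements of refutation concern fixed predicates (Chan et al., 2026; Schmidhuber and Hastings, 2026).

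Kothari and Livni (2018) reduce agnostic learning to refutation in general, with a polynomial loss in sample size. Algorithm 2 avoids that loss by using the prediction rule of Cover (1965) with random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012).

The way Algorithm 1 extracts a small non-expanding set from a large trace is due to Arora et al. (2010). Correlations among linearly dependent real vectors also underlie the rank bounds of Barak et al. (2011) and Dvir et al. (2014). The new ingredients here are Theorem 1 and the observation that localizing two positions preserves the density needed for refutation.

**Long carries.** The proof allows a different digit rule on each piece. The conjectured exponent for all halfspaces would therefore follow if every halfspace were close to an $n^{o(1)}$-bit digit rule on each piece. We do not know whether this holds. With carries, the digits satisfy linear equations only modulo an integer, and such solutions need not be eigenvectors of the walk.

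**Accuracy.** The factor $\eta^{-2r}$ in Theorem 1 comes from comparing the walk on an unknown subset of the edges with the walk on all of them. Reaching the conjectured $\epsilon^{-2}$ dependence would require avoiding this comparison.

## A Proofs

### A.1 Proofs for Section 2.1

In this subsection, norms and inner products of functions on vertices are taken in $L_2(\mu)$. We write $(v,v')$ for a uniform ordered pair of distinct vertices from a uniform edge. Thus $\mathbb E[f(v)f'(v')]=\langle f,Pf'\rangle$.

**Proof of Theorem 1.** Let $g$ be given by $\phi_1,\dots,\phi_L$. Let $H_\ell$ consist of the edges of level greater than $\ell$, so $H_0=H$ and $H_L=\emptyset$.

*Peeling.* Start with the set $U$ of all vertices of $H$, and run stages $\ell=1,\dots,L$. In stage $\ell$, repeatedly delete any $v\in U$ that lies in fewer than $\eta d_v$ edges of $H_\ell$ contained in $U$. Let $U_\ell$ be the set left after this stage, and let $U_0$ be the initial set.

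Call an edge $e$ *bad* if $e\not\subseteq U_{\ell(e)-1}$. Charge a bad edge to the first of its vertices to be deleted. That deletion occurs in a stage $\ell<\ell(e)$, when $e$ belongs to $H_\ell$ and is still contained in $U$. Each vertex $v$ is therefore charged fewer than $\eta d_v$ times. There are at most $3\eta|H|$ bad edges.

*Few independent forms.* We claim that, for every $\ell$,

$$
\dim\operatorname{span}\{\phi_1|_{U_\ell},\dots,\phi_\ell|_{U_\ell}\}\le D. \tag{4}
$$

Assume $U_\ell\ne\emptyset$. Consider the edges of $H_\ell$ contained in $U_\ell$, with degrees $d'_v$ and walk $P'$. Each $\phi_j$ with $j\le\ell$ sums to zero on all these edges. Summing over those that contain $v$ gives

$$
d'_v\phi_j(v)+2d'_v(P'\phi_j)(v)=0.
$$

So the span in (4) lies in the $-1/2$ eigenspace of $P'$. All eigenvalues of $P'$ are real, so this eigenspace has dimension at most $4^r\operatorname{tr}(P')^{2r}$.

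Since $d'_v\ge\eta d_v$, we have $0\le P'\le P/\eta$ entrywise on $U_\ell$. Expanding the trace over closed walks gives $\operatorname{tr}(P')^{2r}\le\eta^{-2r}R$. This proves (4).

*Grouping the levels.* Partition $\{1,\dots,L\}$ into intervals $(a,c]$, beginning with $a=0$. Given $a<L$, take the largest $c\in(a,L]$ with

$$
\mu(U_a\setminus U_c)\le\eta/D,
$$

and call the interval *light*. If there is no such $c$, take $c=a+1$ and call it *heavy*. Continue from $a=c$. Any two consecutive intervals together remove measure more than $\eta/D$. Hence there are at most $2D/\eta+1\le3D/\eta$ intervals.

Call an edge *tame* in either of two cases:

- its level is in a heavy interval;
- its level is in a light interval $(a,c]$, and at least two of its vertices lie in $U_c$.

Let $f=g$ on tame edges and $f=0$ elsewhere.

*Most edges are tame.* An edge that is neither tame nor bad has two vertices in $S=U_a\setminus U_c$ for some light interval. These sets $S$ are disjoint. For each nonempty one, put

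$$
u_S=\mathbf 1_S/\sqrt{\mu(S)},\qquad p_S=\langle u_S,Pu_S\rangle\in[0,1].
$$

The $u_S$ are orthonormal, so Jensen's inequality gives

$$
\sum_Sp_S^{2r}\le\sum_S\langle u_S,P^{2r}u_S\rangle\le R.
$$

At most $R\eta^{-2r}\le D$ of the sets have $p_S>\eta$. Therefore

$$
\sum_S\Pr[v,v'\in S]=\sum_S\mu(S)p_S\le\eta+D\cdot\eta/D=2\eta.
$$

An edge with two vertices in one set contributes at least $1/(3|H|)$ to this sum, so there are at most $6\eta|H|$ such edges. Adding the bad edges shows that $f$ vanishes on at most $9\eta|H|$ edges.

*The norm.* By Lemma 1 below, $\mathbf 1_{H_\ell}=\prod_{j\le\ell}\mathbf 1[\phi_j=0]$ has norm at most $1$. The form $B^2\phi_\ell+B\phi_{\ell+1}+\phi_{\ell+2}$ has absolute value at most $3(k+1)B^3$ on every edge. The same lemma therefore gives

$$
\big\|g\cdot\mathbf 1[\ell(e)=\ell]\big\|_\otimes\le2\beta. \tag{5}
$$

This bounds the contribution of a heavy interval.

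Now fix a light interval $(a,c]$. Call an index $j\le c$ *fresh* if $\phi_j|_{U_c}$ is not in the span of the earlier forms restricted to $U_c$. By (4), at most $D$ indices are fresh. For every other $j\le c$ there are real numbers $\lambda_{ji}$ such that

$$
\tilde\phi_j=\phi_j-\sum_{i<j}\lambda_{ji}\phi_i
$$

vanishes on $U_c$.

Call a level $\ell\in(a,c]$ *special* if one of $\ell,\ell+1,\ell+2$ is fresh or exceeds $c$. There are at most $3D+2$ special levels, and $c$ is one of them. The remaining levels of the interval form at most $3D+2$ maximal runs.

The edges with at least two vertices in $U_c$ form three disjoint product sets. Their membership patterns are $(\text{any},\text{in},\text{in})$, $(\text{in},\text{out},\text{in})$ and $(\text{in},\text{in},\text{out})$. Fix one such set $T$. For $e\in T$, let $v(e)$ be the vertex in the position not marked "in".

Consider a run $(p,q]$ and an edge $e\in T\cap H_p$. All of $p+1,\dots,q+2$ are at most $c$, and none is fresh. For each such index $j$,

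$$
\phi_j(e)=\tilde\phi_j(v(e))+\sum_{p<i<j}\lambda_{ji}\phi_i(e).
$$

By induction on $j$, these values depend only on $v(e)$. They determine whether $\ell(e)\le q$ and, if so, the value of $g(e)$. Thus, for some $\zeta:V\to\{0,\pm1\}$,

$$
\mathbf 1_T(e)\,g(e)\,\mathbf 1[p<\ell(e)\le q]=\mathbf 1_T(e)\,\mathbf 1_{H_p}(e)\,\zeta(v(e)).
$$

The right side has norm at most $1$, however long the run is.

Together with (5), this shows that a light interval contributes at most $3(3D+2)(2\beta+1)\le45D\beta$. Summing over at most $3D/\eta$ intervals gives $\|f\|_\otimes\le\gamma$. ∎

**Lemma 1.** *The norm $\|\cdot\|_\otimes$ is submultiplicative under pointwise products. For $\phi:V\to\mathbb Z$, we have $\|\mathbf 1[\phi(e)=0]\|_\otimes\le1$. If also $|\phi(e)|\le W$ on $H$ for an integer $W$, then*

$$
\|\operatorname{sign}\phi\|_\otimes\le3+2\ln(W+1).
$$

*The same statements hold for edges with two positions.*

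**Proof.** Submultiplicativity follows from $\operatorname{Re}z\operatorname{Re}z'=\frac12\operatorname{Re}(zz')+\frac12\operatorname{Re}(z\overline{z'})$.

The function $\exp(2\pi i\theta\phi(e))$ factors over the vertices of $e$. Its integral over $\theta\in[-1/2,1/2]$ is $\mathbf 1[\phi(e)=0]$, which proves the second claim.

For an integer $z\in[-W,W]$,

$$
\mathbf 1[z\ge0]=\int_{-1/2}^{1/2}\exp(2\pi i\theta z)\sum_{j=0}^W\exp(-2\pi i\theta j)\,d\theta.
$$

The sum has modulus at most $\min\{W+1,1/(2|\theta|)\}$, whose integral is $1+\ln(W+1)$. Absorb its phase into one vertex factor and use $\operatorname{sign}z=2\cdot\mathbf 1[z\ge0]-1$. ∎

**Proof of Theorem 2.** Suppose that $\operatorname{tr}P^{2r}>R$. Let $n_1,n_2,n_3$ be the sizes of the parts of the current $H$.

*A vertex of low degree.* Suppose some vertex in part $i$ has degree less than $|H|/(2n_i)$. Then $n_i\ge2$. Deleting the vertex keeps a fraction at least

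$$
1-\frac1{2n_i}\ge\Big(1-\frac1{n_i}\Big)^{1/2}
$$

of the edges, and multiplies $\Pi$ by at most $1-1/n_i$. So $\Phi$ does not decrease. From now on, assume there is no such vertex.

*A slowly spreading walk.* For a vertex $v_0$, put $f_s=P^s\mathbf 1_{v_0}/\mu(v_0)$ and $q_s=\|f_s\|^2$. Each $f_s$ is nonnegative with mean $1$. The sequence $q_s$ is nonincreasing, and $q_0\le3m$.

The trace of $P^{2r}$ is the $\mu$-average of $q_r$ over $v_0$. We can therefore choose $v_0$ with $q_r>R$. If $q_{s+1}<q_s^{1-\delta}$ held for all $s<r$, we would get

$$
q_r\le(3m)^{(1-\delta)^r}\le(3m)^\delta\le R.
$$

So some $s<r$ has $q_{s+1}\ge q^{1-\delta}$, where $q=q_s>R$.

Let $u=f_s+f_{s+1}$. Then $\mathbb Eu=2$ and $\|u\|^2\le4q$. By nonnegativity,

$$
\langle u,Pu\rangle\ge2\langle f_{s+1},Pf_s\rangle\ge2q^{1-\delta}.
$$

*A small set.* Put $\lambda=q^{1-\delta}/4$ and $z=(u-\lambda)_+$. Pointwise,

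$$
z(v)z(v')\ge u(v)u(v')-\lambda\big(u(v)+u(v')\big).
$$

Hence $\langle z,Pz\rangle\ge q^{1-\delta}\ge q^{-\delta}\|z\|^2/4$. By Markov's inequality, the support of $z$ has measure at most $8q^{\delta-1}\le q^{-1/2}$. Cauchy–Schwarz gives

$$
\mathbb E\min\{z(v),z(v')\}^2\ge\frac{\langle z,Pz\rangle^2}{\mathbb E\max\{z(v),z(v')\}^2}\ge\frac{\langle z,Pz\rangle^2}{2\|z\|^2}\ge\frac{q^{-2\delta}}{32}\|z\|^2.
$$

Let $S_t=\{z^2>t\}$. The left side equals $\int_0^\infty\Pr[v,v'\in S_t]\,dt$, while $\|z\|^2=\int_0^\infty\mu(S_t)\,dt$. So some nonempty $S=S_t$, of measure $\alpha\le q^{-1/2}$, satisfies

$$
\Pr[v,v'\in S]\ge\alpha q^{-2\delta}/32\ge\alpha^{1+4\delta}/32.
$$

This $S$ is a superlevel set of $u$, so the algorithm considers it.

*The potential.* The last probability is an average over the three pairs of parts. For one pair, the corresponding candidate $H'$ has $|H'|\ge\alpha^{1+4\delta}|H|/32$.

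The vertices of $S$ have total degree $3\alpha|H|$, so at most $6\alpha n_i$ of them lie in part $i$. Thus $\Pi(H')\le36\alpha^2\Pi(H)<\Pi(H)$, and in particular $H'\ne H$. Finally,

$$
\frac{\Phi(H')}{\Phi(H)}\ge\frac{\alpha^{1+4\delta}}{32(6\alpha)^{1+6\delta}}\ge\frac{\alpha^{-2\delta}}{32\cdot6^{3/2}}\ge\frac{R^\delta}{471}>1.
$$

Every step removes an edge and examines polynomially many candidates. The final hypergraph $H'$ satisfies $|H'|/\sqrt{\Pi(H')}\ge\Phi(H')$, which is at least the initial potential. ∎

### A.2 Proofs for Section 2.2

**Proof of Theorem 3.** Take $\eta=\epsilon/40$ and the least integer $m$ satisfying (3). Let $\mathrm{OPT}$ be the minimum in (1). Fix a halfspace $h$ attaining it and a digit rule $g$ attaining $\operatorname{Pen}_b(h)$.

*Expected error.* In Algorithm 2 we have $|p|\le1$, because $\mathcal F\subseteq[-1,1]^m$. Averaged over $\xi$, the error on a test example $(x,y)$ is $(1-yp)/2$.

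Replacing example $t$ by the test example leaves the sample independent and identically distributed. So we may analyze a single such sample, writing $p_t$ for the value computed at position $t$:

$$
\mathbb E\operatorname{err}(\hat h)=\frac12-\frac1{2m}\sum_{t=1}^m\mathbb E[y_tp_t].
$$

Since $y_t\in\{\pm1\}$,

$$
\mathbb E_\sigma[y_tp_t]=\mathbb E_\sigma F(y_{1:t},\sigma_{t+1:m})-\mathbb E_\sigma F(y_{1:t-1},\sigma_{t:m}).
$$

These terms sum to $F(y_{1:m})-\operatorname{Rad}(\mathcal F)$. By Proposition 1, this is at least

$$
\sum_ty_th(x_t)-2\,\big|\{t:h(x_t)\ne g(x_t)\}\big|-16\eta m.
$$

Taking expectations gives $\mathbb E\operatorname{err}(\hat h)\le\mathrm{OPT}+8\eta$.

The semidefinite programs are bounded and strictly feasible, so they can be solved to additive accuracy $\eta$ in polynomial time. Doing so and clipping $p$ to $[-1,1]$ raises the bound to at most $\mathrm{OPT}+\epsilon/4$.

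*Confidence.* Constant classifiers have zero penalty, so $\mathrm{OPT}\le1/2$. By Markov's inequality, one run has error at most $\mathrm{OPT}+\epsilon/2$ with probability at least $\epsilon/4$. Among $\lceil12/\epsilon\rceil$ independent runs, one achieves this with probability at least $19/20$.

By Hoeffding's inequality, a further $O(\epsilon^{-2}\ln(2/\epsilon))$ examples estimate all their errors within $\epsilon/4$, with probability at least $19/20$. Return the classifier with the smallest estimate. The total number of examples has the stated form. ∎

**Proof of Proposition 1.** Put $\beta_0=3+2\ln(2m+1)$ and $\tau=\lceil(\beta_0/\eta)^2\rceil$. Take $r,R$ from (2) and $\gamma$ from Theorem 1.

*The sample size.* We first check that (3) implies

$$
m\ge C_0\,\tau\gamma^2\eta^{-3}M^{1+6\delta}\sqrt{\ln(2M^2)} \tag{6}
$$

for any prescribed absolute constant $C_0$, when the constants in (3) are large enough. We have $m\ge M$, and

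$$
\tau\le C\eta^{-2}\ln^2m,\qquad R^4\le2^{36/\delta}(3m)^{4\delta},\qquad\ln^3m\le(3/\delta)^3m^\delta.
$$

Since $r\ge1/\delta$, the right side of (6) is at most $\beta^2M^{1+6\delta}(2/\eta)^{Cr}m^{5\delta}$. Now use $\beta\le c_kb$ and $(1+6\delta)/(1-5\delta)\le1+19\delta$.

*The partition.* View the inputs as edges. While some pair of vertices lies in at least $\tau$ remaining edges, remove those edges as a *bundle*. There are at most $m/\tau$ bundles.

Next, repeat the following while more than $\eta m$ edges remain. Greedily select a linear hypergraph from them. Each selection excludes at most $3\tau$ edges, so at least $\eta m/(3\tau)$ edges are selected. Apply Algorithm 1 to this hypergraph, and remove its output from the remaining edges as a *piece*.

By Theorem 2, every piece $H$ is linear and satisfies

$$
\operatorname{tr}P_H^{2r}\le R,\qquad\frac{|H|}{\sqrt{\Pi(H)}}\ge\rho:=\frac{\eta m}{3\tau M^{1+6\delta}}.
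$$

*The relaxation.* Let $\mathcal F$ consist of the vectors in $[-1,1]^m$ that

- lie in $\beta_0\mathcal K_0$ on the bundled edges, with $\mathcal K_0$ from Lemma 2;
- lie in $\gamma\mathcal K(H)$ on each piece $H$, with $\mathcal K(H)$ from Lemma 3;
- vanish on the at most $\eta m$ remaining edges.

For the second property, use $h$ on the bundles, the function from Theorem 1 on each piece, and zero elsewhere. This vector lies in $\mathcal F$ and has at most $9\eta m+\eta m$ zeros.

For the first property, (6) gives $3M\le m/\tau$. Lemmas 2 and 3 then yield

$$
\operatorname{Rad}(\mathcal F)\le3\beta_0m\sqrt{2/\tau}+C\gamma m\Big(\sqrt{\ln(2M^2)}\big/\rho\Big)^{1/2}.
$$

The first term is at most $5\eta m$. The second is at most $\eta m$ by (6), for large enough $C_0$. ∎

For a bundled edge $e$, let $a(e)$ be its bundle and let $v(e)$ be its vertex outside the bundle's common pair. Let $\mathcal K_0$ be the set of vectors $(Z_{a(e),v(e)})_e$, where $Z\succeq0$ is indexed by the disjoint union of the bundles and $V$ and has diagonal entries at most $1$.

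**Lemma 2.** *Every halfspace restricts to a vector in $\beta_0\mathcal K_0$, and*

$$
\operatorname{Rad}(\mathcal K_0)\le3\sqrt{m(m/\tau+3M)}.
$$

**Proof.** On bundled edges, a halfspace compares a real number attached to $a(e)$ with one attached to $v(e)$. Replace these at most $2m$ numbers by their ranks, preserving ties. Lemma 1 bounds the two-position norm of the resulting function by $\beta_0$. Each function $\operatorname{Re}(\chi(a)\chi(v))$ is an inner product of planar vectors of length at most $1$, so it lies in the convex set $\mathcal K_0$. This proves the first claim.

The second is the max-norm bound of Srebro and Shraibman (2005). By Grothendieck's inequality, the maximum of a bilinear form over vectors of length at most $1$ is at most twice its maximum over signs. There are at most $2^d$ choices of signs, where $d=m/\tau+3M$. The finite-class bound gives $\operatorname{Rad}(\mathcal K_0)\le2\sqrt{2md\ln2}\le3\sqrt{md}$. ∎

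Now let $H$ be linear. In the rest of this subsection, $V_1,V_2,V_3$ denote its parts, with sizes $n_1,n_2,n_3$, relabeled so that $n_3$ is smallest. For a symmetric matrix $K$ indexed by $V_1\times V_2$, define its partial transpose by

$$
K^\Gamma_{(u,v'),(u',v)}=K_{(u,v),(u',v')}.
$$

Identify the edges through $c\in V_3$ with a set $E_c\subseteq V_1\times V_2$, and write $K[E_c]$ for the corresponding principal submatrix. Let $\mathcal K(H)$ be the set of $f\in\mathbb R^H$ for which some $K$ with diagonal entries at most $1$ satisfies

$$
K^\Gamma\succeq0,\qquad K[E_c]\succeq f_{E_c}f_{E_c}^\top\quad\text{for all }c\in V_3.
$$

By Schur complements, these are linear matrix inequalities in $(f,K)$.

**Lemma 3.** *The set $\mathcal K(H)$ contains every $f$ with $\|f\|_\otimes\le1$. With $\Pi=\Pi(H)$,*

$$
\operatorname{Rad}(\mathcal K(H))\le C\Big(|H|\sqrt{\Pi\ln(2\Pi)}\Big)^{1/2}.
$$

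We use the following form of the matrix Hoeffding inequality.

**Fact 1** (Tropp, 2012, Theorem 1.3). *Let $X_j$ be independent, mean-zero, symmetric $d\times d$ random matrices. Suppose that $X_j^2\preceq Q_j$ almost surely, for fixed matrices with $\sum_jQ_j\preceq\nu I$. Then, for $t\ge0$,*

$$
\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big]\le d\exp(-t^2/(8\nu)).
$$

**Proof of Lemma 3.** Given $\chi$, put $z_{(u,v)}=\chi(u)\chi(v)$ and $K=\operatorname{Re}(zz^*)$. Then $K^\Gamma=\operatorname{Re}(\tilde z\tilde z^*)\succeq0$, where $\tilde z_{(u,v)}=\chi(u)\overline{\chi(v)}$. Also,

$$
K\succeq\operatorname{Re}(\zeta z)\operatorname{Re}(\zeta z)^\top\qquad\text{whenever }|\zeta|\le1.
$$

Taking $\zeta=\chi(c)$ and using convexity proves the containment.

*Pairing the edges.* Write $N=|H|$. Split each $E_c$ into groups of size at most $\lceil N/n_3\rceil$, using at most $2n_3$ groups in all. For a group $G$, set

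$$
A_G=\sum_{\substack{e=(u,v),\ e'=(u',v')\in G\\e\ne e'}}\sigma_e\sigma_{e'}\,\mathbf e_{(u,v')}\mathbf e_{(u',v)}^\top ,
$$

where the $\mathbf e$ are standard basis vectors. These matrices are independent and symmetric, and have mean zero. If $K$ witnesses $f\in\mathcal K(H)$, Cauchy–Schwarz gives

$$
\langle\sigma,f\rangle^2\le2n_3\sum_G\sigma_G^\top K[G]\sigma_G\le2n_3\Big(N+\Big\langle\sum_GA_G,K^\Gamma\Big\rangle\Big). \tag{7}
$$

*Reweighting.* By linearity, each group is a matching between $V_1$ and $V_2$. So $A_G$ has at most one nonzero entry in each row and column. Thus $J_G=A_G^2$ is a deterministic diagonal matrix with entries in $\{0,1\}$, and

$$
\sum_G\operatorname{tr}J_G=\sum_G|G|(|G|-1)\le N^2/n_3.
$$

Put $\Delta=N^2/\Pi$ and $\Lambda=\Delta I+\sum_GJ_G$. Then $\operatorname{tr}\Lambda\le2N^2/n_3$. The matrices $X_G=\Lambda^{-1/2}A_G\Lambda^{-1/2}$ satisfy

$$
X_G^2\preceq\Delta^{-1}\Lambda^{-1/2}J_G\Lambda^{-1/2},
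$$

and these upper bounds sum to at most $\Delta^{-1}I$.

Let $\lambda_+=\max\{0,\lambda_{\max}(\sum_GX_G)\}$. Integrating the tail bound in Fact 1 gives

$$
\mathbb E\lambda_+\le C\sqrt{\ln(2\Pi)/\Delta}.
$$

The matrix $K^\Gamma$ is positive semidefinite with diagonal entries at most $1$, and $\Lambda$ is diagonal. Hence the inner product in (7) is at most $\lambda_+\operatorname{tr}\Lambda$. Therefore

$$
\mathbb E\sup_{f\in\mathcal K(H)}\langle\sigma,f\rangle^2\le2n_3N+CN\sqrt{\Pi\ln(2\Pi)}.
$$

Since $n_3\le\sqrt\Pi$, Jensen's inequality completes the proof. ∎
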